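\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ham}{\mathrm{H}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hQ}{\widehat{Q}_T}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hpi}{\widehat{\pi}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Regret Bound for\\ Policy Learning from Adaptive Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

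\begin{document}
\maketitle

\begin{abstract}
Treatment rules are often learned from the logs of adaptive experiments, in which observations are dependent and assignment probabilities may vanish. Zhan, Ren, Athey and Zhou bounded the regret of the policy that maximizes a weighted augmented inverse propensity weighted (AIPW) estimator on such data. Their argument uses sequential symmetrization, martingale tail bounds and chaining on trees. We give a short, self-contained proof that needs none of these. By convexity, each centered AIPW score can be replaced by an independent random sign attached to a random action, a comparison we adapt from work on adversarial contextual bandits. Dudley's bound for independent signs then finishes the proof. The resulting inequality is stronger than the original. It holds for every horizon and all deterministic nonnegative weights, and has no logarithmic term and no additive remainder.
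\end{abstract}

\section{Introduction}

Clinics, online platforms and public agencies use past records to decide who should receive which treatment. A standard method estimates the value of every policy in a given class and selects the one with the largest estimate. For independent records, its regret is well understood through classical empirical process theory \citep{kitagawa,athey,zhou}.

Many records, however, come from bandit algorithms or adaptive trials, which revise their assignment probabilities as outcomes arrive. \citet{zhan} study this setting when each of $K$ actions has probability at least $g_t$ at time $t$, and $g_t$ may tend to zero. They average AIPW scores with deterministic weights $h_t$ and maximize the average over a policy class $\Pi$. Their main result (Theorem~2 there\footnote{All references to statements in that paper are to the arXiv version of November 2022.}) bounds the expected regret, up to a logarithmic term and a fourth-moment remainder, by a constant multiple of
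\begin{equation}\label{eq:rate}
M\sqrt{K}\,\kappa(\Pi)\cdot\frac{\sqrt{\sum_{t=1}^T h_t^2/g_t}}{\sum_{t=1}^T h_t}.
\end{equation}
Here $M$ bounds the outcomes and $\kappa(\Pi)$ is the Hamming entropy integral of $\Pi$.

Two obstacles stand in the way of such a bound. First, a score can be of order $1/g_t$, so inequalities for bounded martingale differences produce $1/g_t^2$ where \eqref{eq:rate} has $1/g_t$. One has to use the fact that large scores are rare. Second, with independent data one would do so by symmetrizing, conditioning on the sample, and choosing covers suited to the locations of the large scores. With adaptive data, symmetrization leads to a process on a tree, in which those locations depend on the earlier random signs. Conditioning on them is then no longer harmless.

\subsection{Our Contributions and Related Work}

Our first contribution is a proof that removes both obstacles with one inequality. Let $X'_t$ be a fresh context and $\epsilon_t$ a random sign. Let $J_t$ equal each action with probability exactly $g_t$, and a null action otherwise. Lemma~\ref{lem:compare} shows that replacing the $t$-th centered score by
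\[
\pi\mapsto \frac{6M}{g_t}\,\epsilon_t\,\one\{\pi(X'_t)=J_t\}
\]
can only increase the expected supremum of the estimation error. Its proof consists of two convexity estimates. After $T$ replacements the locations of the large terms are independent of the signs, and the textbook argument applies.

For comparison, the proof in \citet{zhan} splits the error into a martingale and an independent sum. For the martingale it controls the quadratic variation by fourth moments, symmetrizes with a tangent sequence, passes to the tree processes of \citet{rakhlin15}, and chains along the tree with a self-normalized tail bound. The independent sum requires a second chaining argument and a concentration inequality. Of all these steps we retain only the chaining for independent signs, which we prove in Appendix~\ref{app:dudley}.

Our second contribution comes at no extra cost: the expected regret is at most $34$ times \eqref{eq:rate}, with no further terms and no regularity condition on the weights. The proof also bypasses a sequential covering lemma of \citet{zhan} that does not hold as stated (Appendix~\ref{app:cover}). Their minimax lower bound is a separate result, which we quote only for comparison.

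The comparison idea comes from online learning. Building on \citet{bistro}, \citet{syrgkanis} round an importance-weighted cost vector at random to zero or to a fixed multiple of a coordinate vector. \citet[Section~4.1]{banihashem} then dominate the centered, rounded vector by one with a single random signed entry, in order to prove that a relaxation for adversarial contextual bandits is admissible. Their step is essentially Lemma~\ref{lem:compare} for nonnegative outcomes and no regression adjustment. We extend it to signed AIPW scores with an adaptively fitted regression, and observe that it reduces the offline theorem to a classical bound.

\subsection{Other Related Work}

The other analyses of adaptive data that we know of work directly with martingale empirical processes. \citet{bibaut} treat the case of uniform weights and no regression adjustment by adaptive chaining. They assume bracketing entropy, so their result does not yield a bound in terms of $\kappa(\Pi)$. \citet{girard} also use sequential bracketing. \citet{jin} analyze a pessimistic learner under weaker overlap conditions, using tree symmetrization and self-normalization. More recently, \citet{whitehouse} obtain faster pointwise rates with chaining arguments similar to those of \citet{zhan}, and \citet{roy} use sequential Rademacher complexity to obtain an entropy-integral bound for uniformly bounded martingale differences.

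Our remaining tools are standard. Comparing a bounded variable with an extremal one by convexity goes back at least to \citet{hoeffding}. Replacing summands one at a time is the usual way to tensorize such a comparison; see \citet{davis} for a recent statement. The chaining bound is due to \citet{dudley}, and the device of encoding weights by repeating points appears in \citet{zhou} and \citet{zhan}.

\section{Offline Policy Learning}

The data are $\{(X_t,W_t,Y_t)\}_{t=1}^T$, with contexts $X_t\in\calX$, actions $W_t\in[K]=\{1,\dots,K\}$ and real outcomes $Y_t$. Write $\calH_t$ for the history through time $t$. The context $X_t$ has law $P_X$ and is independent of $\calH_{t-1}$, and
\[
\PP(W_t=w\mid\calH_{t-1},X_t)=e_t(X_t;w),\qquad
\E[Y_t\mid\calH_{t-1},X_t,W_t]=\mu(X_t;W_t).
\]
The function $e_t$ is determined by $\calH_{t-1}$, and the value $e_t(X_t;W_t)$ is recorded. This includes the model of \citet{zhan}, where the residuals $Y_t-\mu(X_t;W_t)$ are i.i.d.

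\begin{assumption}\label{ass:dgp}
There are constants $M>0$ and $g_1,\dots,g_T>0$ such that, almost surely, for all $t$, $x$ and $w$:
\begin{enumerate}[label=(\alph*)]
\item $|Y_t|\le M$ and $|\mu(x;w)|\le M$;
\item $e_t(x;w)\ge g_t$.
\end{enumerate}
\end{assumption}
Summing (b) over $w$ gives $Kg_t\le1$. We do not need $g_t$ to be monotone.

\subsection{Policies and Regret}

A policy is a measurable map $\pi:\calX\to[K]$, and its value is $Q(\pi)=\E_{X\sim P_X}[\mu(X;\pi(X))]$. Given a class $\Pi$ with best element $\pi^*$, the regret of $\pi$ is $R(\pi)=Q(\pi^*)-Q(\pi)$. As in \citet{zhan}, maximizers over $\Pi$ are taken to exist, and they and all suprema over $\Pi$ are taken to be measurable.

\subsection{Policy Class Complexity}

\begin{definition}\label{def:entropy}
For a list $x_1,\dots,x_n\in\calX$, with repetitions allowed, the Hamming distance between $\pi$ and $\pi'$ is $n^{-1}\sum_{i=1}^n\one\{\pi(x_i)\ne\pi'(x_i)\}$. Let $N_\ham(u,\Pi)$ be the least $N$ such that, for every finite list, $\Pi$ is covered by $N$ closed Hamming balls of radius $u$ with centers in $\Pi$. The entropy integral is
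\[
\kappa(\Pi)=\int_0^1\sqrt{\log N_\ham(u^2,\Pi)}\,\mathrm{d}u.
\]
\end{definition}
We assume $\kappa(\Pi)<\infty$, since otherwise there is nothing to prove.

\section{Regret Upper Bound}

\subsection{The Policy Learning Algorithm}

We analyze the algorithm of \citet{zhan}. Let $\hmu_t:\calX\times[K]\to[-M,M]$ be any estimate of $\mu$ computed from $\calH_{t-1}$ (its range is discussed in Remark~\ref{rem:nuisance}). The AIPW scores of an action $w$ and of a policy $\pi$ are
\[
\gamma_{t,w}=\hmu_t(X_t;w)+\frac{\one\{W_t=w\}}{e_t(X_t;w)}\big(Y_t-\hmu_t(X_t;w)\big),
\qquad \hG_t(\pi)=\gamma_{t,\pi(X_t)}.
\]
Given deterministic weights $h_1,\dots,h_T\ge0$, not all zero, the algorithm returns
\begin{equation}\label{eq:alg}
\hpi\in\operatorname*{argmax}_{\pi\in\Pi}\hQ(\pi),\qquad
\hQ(\pi)=\frac{\sum_{t=1}^Th_t\hG_t(\pi)}{\sum_{t=1}^Th_t}.
\end{equation}
We use only the following facts about the scores.

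\begin{proposition}\label{prop:scores}
Under Assumption~\ref{ass:dgp}, the scores satisfy:
\begin{enumerate}[label=(\alph*)]
\item Unbiasedness: $\E[\hG_t(\pi)\mid\calH_{t-1}]=Q(\pi)$ for every $\pi$.
\item Bounded total size: $\sum_{w=1}^K|\gamma_{t,w}|\le3M/g_t$.
\item Bounded first moments: $\E[\,|\gamma_{t,w}|\mid\calH_{t-1},X_t]\le3M$ for every $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $\calH_{t-1}$ and $X_t$, the ratio $\rho_w=\one\{W_t=w\}/e_t(X_t;w)$ has mean $1$, and $\rho_wY_t$ has mean $\mu(X_t;w)$. So $\gamma_{t,w}$ has conditional mean $\mu(X_t;w)$, which gives (a). Next, $|\gamma_{t,w}|\le M+2M\rho_w$. Taking the conditional mean gives (c). Summing over $w$ gives (b), because $K\le1/g_t$ and $\sum_w\rho_w\le1/g_t$.
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:dgp}, for every $T\ge1$, the policy in \eqref{eq:alg} satisfies
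\[
\E\big[R(\hpi)\big]\le24\sqrt2\,M\sqrt K\,\kappa(\Pi)\cdot\frac{\sqrt{\sum_{t=1}^Th_t^2/g_t}}{\sum_{t=1}^Th_t}.
\]
\end{theorem}

\begin{remark}
Put $L_T=(\sum_th_t^4/g_t^3)/(\sum_th_t^2/g_t)^2$. Theorem~2 of \citet{zhan} assumes $L_T\to0$ and states that, once $L_T<1/8$,
\begin{equation}\label{eq:original}
\E\big[R(\hpi)\big]\le100M\sqrt K\Bigg(19\kappa(\Pi)+7\sqrt{\log\frac{\sum_th_t/g_t}{\sqrt{\sum_th_t^2/g_t}}}+29\Bigg)\frac{\sqrt{\sum_th_t^2/g_t}}{\sum_th_t}+4ML_T.
\end{equation}
Every term on the right is nonnegative and $24\sqrt2<34<1900$, so Theorem~\ref{thm:main} implies \eqref{eq:original}.
\end{remark}

\begin{remark}\label{rem:nuisance}
\citet{zhan} do not list a bound on $\hmu_t$ among their assumptions, but their variance calculation (Appendix~B.1 there) uses $|\hmu_t-\mu|\le2M$. Some bound is necessary, as Appendix~\ref{app:nuisance} shows. If $|\hmu_t|\le M'$, then $|\gamma_{t,w}|\le M'+(M+M')\rho_w$, so Proposition~\ref{prop:scores} and Theorem~\ref{thm:main} hold with $(M+2M')/3$ in place of $M$. Their condition gives $M'=3M$ and a constant below $80$, so \eqref{eq:original} follows under it as well.
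\end{remark}

\subsection{Choice of \texorpdfstring{$h_t$}{Weights}}

\citet{zhan} recommend $h_t=g_t$ when $g_t$ is known and $h_t=1$ otherwise. The first choice minimizes our bound too, since $(\sum_th_t)^2\le(\sum_th_t^2/g_t)(\sum_tg_t)$. Substitution gives the following.

\begin{corollary}
Under Assumption~\ref{ass:dgp}, the expected regret is at most
\[
34M\kappa(\Pi)\sqrt{\frac{K}{\sum_tg_t}}\quad\text{if }h_t=g_t,
\qquad\text{and}\qquad
34M\kappa(\Pi)\frac{\sqrt{K\sum_t1/g_t}}{T}\quad\text{if }h_t=1.
\]
\end{corollary}

For two actions and a class of VC dimension $d\ge1$, the bound $N_\ham(u,\Pi)\le e(d+1)(2e/u)^d$ of \citet{haussler} gives $\kappa(\Pi)=O(\sqrt d)$. With $h_t=g_t$, the expected regret is therefore $O\big(M\min\{1,\sqrt{d/\sum_tg_t}\}\big)$. This matches the lower bound in Theorem~1 of \citet{zhan} up to an absolute constant.

\section{Proof of the Upper Bound}\label{sec:proof}

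We regard $\hG_t$ and $Q$ as bounded functions on $\Pi$. We first compare one centered score with a function that is independent of the data, then bound sums of such functions, and finally combine the two steps.

\subsection{Replacing One Score by an Independent Sign}

For $x\in\calX$ and $w\in\{0,1,\dots,K\}$, let $I_{x,w}(\pi)=\one\{\pi(x)=w\}$; in particular $I_{x,0}=0$. For each $t$, draw a context $X'_t\sim P_X$, a uniform sign $\epsilon_t$, and an index $J_t$ with
\[
\PP(J_t=w)=g_t\quad(w\in[K]),\qquad\PP(J_t=0)=1-Kg_t.
\]
All these variables are independent of one another and of the data. Set
\[
B_t=3M/g_t,\qquad U_t=2B_t\,\epsilon_t\,I_{X'_t,J_t}.
\]
Let $\E_t$ denote expectation over $(X_t,W_t,Y_t)$ with the history $\calH_{t-1}$ held fixed.

\begin{lemma}\label{lem:compare}
Fix the history $\calH_{t-1}$ and a bounded function $b:\Pi\to\R$, and let $F(v)=\sup_{\pi\in\Pi}\{b(\pi)+h_tv(\pi)\}$. Then
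\[
\E_t\big[F(\hG_t-Q)\big]\le\E\big[F(U_t)\big].
\]
\end{lemma}

\begin{proof}
Since $F$ is convex, the function $\varphi(v)=\frac12F(2v)+\frac12F(-2v)-F(0)$ is convex, even and nonnegative, with $\varphi(0)=0$. Proposition~\ref{prop:scores}(a) gives $F(-2Q)\le\E_t[F(-2\hG_t)]$, so
\[
\E_t\big[F(\hG_t-Q)\big]\le\tfrac12\E_t\big[F(2\hG_t)\big]+\tfrac12F(-2Q)\le F(0)+\E_t\big[\varphi(\hG_t)\big].
\]
By Proposition~\ref{prop:scores}(b), $\hG_t=\sum_w\gamma_{t,w}I_{X_t,w}$ is a convex combination of the functions $\operatorname{sign}(\gamma_{t,w})B_tI_{X_t,w}$, with weights $|\gamma_{t,w}|/B_t$, and the zero function. Hence
\[
\varphi(\hG_t)\le\sum_{w=1}^K\frac{|\gamma_{t,w}|}{B_t}\,\varphi(B_tI_{X_t,w}).
\]
Given $X_t$, each weight has mean at most $g_t$, by Proposition~\ref{prop:scores}(c). As $\varphi\ge0$, we conclude that
\[
\E_t\big[F(\hG_t-Q)\big]\le F(0)+g_t\sum_{w=1}^K\E\big[\varphi(B_tI_{X'_t,w})\big]=\E\big[F(U_t)\big],
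\]
where the equality follows by averaging $F(U_t)$ over $\epsilon_t$ and $J_t$.
\end{proof}

\subsection{Bounding a Sum of Independent Signs}

The second ingredient is Dudley's inequality, written in terms of Hamming entropy. It involves neither the data nor the assignment probabilities.

\begin{lemma}\label{lem:dudley}
For any fixed $x_1,\dots,x_T\in\calX$, $j_1,\dots,j_T\in\{0,\dots,K\}$ and $a\in\R^T$,
\[
\E\bigg[\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_ta_t\one\{\pi(x_t)=j_t\}\bigg]\le4\sqrt2\,\kappa(\Pi)\,\|a\|_2.
\]
\end{lemma}
The standard proof is given in Appendix~\ref{app:dudley}.

\subsection{Expected Regret Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\hQ(\hpi)\ge\hQ(\pi^*)$, we have $R(\hpi)\le(\hQ-Q)(\hpi)-(\hQ-Q)(\pi^*)$. The last term has mean zero by Proposition~\ref{prop:scores}(a). Therefore
\[
\Big(\sum_{t=1}^Th_t\Big)\E\big[R(\hpi)\big]\le\E\Big[\sup_\Pi S_T\Big],
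\qquad\text{where}\quad S_t=\sum_{s\le t}h_s(\hG_s-Q)+\sum_{s>t}h_sU_s.
\]
The sums $S_t$ and $S_{t-1}$ differ only in their $t$-th terms. Condition on $\calH_{t-1}$ and on $(X'_s,J_s,\epsilon_s)_{s>t}$, and apply Lemma~\ref{lem:compare} with $b$ equal to the sum of the other terms. This gives $\E[\sup_\Pi S_t]\le\E[\sup_\Pi S_{t-1}]$ for each $t$. Thus, with $a_t=(h_t/g_t)\one\{J_t\ne0\}$,
\[
\E\Big[\sup_\Pi S_T\Big]\le\E\Big[\sup_\Pi S_0\Big]
=6M\,\E\bigg[\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_ta_t\one\{\pi(X'_t)=J_t\}\bigg]
\le24\sqrt2\,M\kappa(\Pi)\,\E\|a\|_2,
\]
where the last step is Lemma~\ref{lem:dudley}, applied conditionally on $(X'_t,J_t)_{t=1}^T$. Finally, $\PP(J_t\ne0)=Kg_t$, so
\[
\big(\E\|a\|_2\big)^2\le\E\|a\|_2^2=K\sum_{t=1}^Th_t^2/g_t.\qedhere
\]
\end{proof}

\section{Discussion}

For the purpose of bounding expected regret, an adaptive experiment can be replaced by a fixed one that samples each action with probability $g_t$ and discards the remaining observations. The comparison uses only the three properties in Proposition~\ref{prop:scores}, so Theorem~\ref{thm:main} holds for any other scores that have them.

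The argument does rely on $g_t$ being deterministic and on $h_t$ being fixed in advance and common to all policies. It does not recover the data-dependent guarantees of \citet{jin} or the localized rates of \citet{bibaut} and \citet{whitehouse}. We do not know whether those results admit a similar reduction to independent data.

\begin{thebibliography}{99}

\bibitem[Athey and Wager(2021)]{athey}
Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica}, 89(1):133--161.

\bibitem[Banihashem et~al.(2023)]{banihashem}
Banihashem, K., Hajiaghayi, M., Shin, S., and Springer, M. (2023). An improved relaxation for oracle-efficient adversarial contextual bandits. In \emph{Advances in Neural Information Processing Systems}. arXiv:2310.19025.

\bibitem[Bibaut et~al.(2021)]{bibaut}
Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. (2021). Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723.

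\bibitem[Davis and Power(2026)]{davis}
Davis, D. and Power, S. (2026). The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.

\bibitem[Dudley(1967)]{dudley}
Dudley, R.~M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1(3):290--330.

\bibitem[Girard et~al.(2025)]{girard}
Girard, S., Bibaut, A., Gretton, A., Kallus, N., and Zenati, H. (2025). Fast best-in-class regret for contextual bandits. arXiv:2510.15483.

\bibitem[Haussler(1995)]{haussler}
Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

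\bibitem[Jin et~al.(2022)]{jin}
Jin, Y., Ren, Z., Yang, Z., and Wang, Z. (2022). Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa}
Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86(2):591--616.

\bibitem[Rakhlin and Sridharan(2016)]{bistro}
Rakhlin, A. and Sridharan, K. (2016). BISTRO: An efficient relaxation-based method for contextual bandits. In \emph{International Conference on Machine Learning}. arXiv:1602.02196.

\bibitem[Rakhlin et~al.(2015)]{rakhlin15}
Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161:111--153.

\bibitem[Roy et~al.(2026)]{roy}
Roy, S., Ren, Z., and Yu, M. (2026). Policy learning via active preference collection with applications to AI prompt routing. arXiv:2611.37600.

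\bibitem[Syrgkanis et~al.(2016)]{syrgkanis}
Syrgkanis, V., Luo, H., Krishnamurthy, A., and Schapire, R.~E. (2016). Improved regret bounds for oracle-based adversarial contextual bandits. In \emph{Advances in Neural Information Processing Systems}. arXiv:1606.00313.

\bibitem[Whitehouse et~al.(2026)]{whitehouse}
Whitehouse, J., Brunskill, E., and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.

\bibitem[Zhan et~al.(2021)]{zhan}
Zhan, R., Ren, Z., Athey, S., and Zhou, Z. (2021). Policy learning with adaptively collected data. arXiv:2105.02344, revised November 2022. Journal version in \emph{Management Science}, doi:10.1287/mnsc.2023.4921.

\bibitem[Zhou et~al.(2023)]{zhou}
Zhou, Z., Athey, S., and Wager, S. (2023). Offline multi-action policy learning: Generalization and optimization. \emph{Operations Research}, 71(1):148--183.

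\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:dudley}}\label{app:dudley}

If $u_1,\dots,u_N\in\R^T$ have norm at most $r$, then Jensen's inequality and $\cosh z\le e^{z^2/2}$ give
\begin{equation}\label{eq:finite}
\E\max_{i}\langle\epsilon,u_i\rangle
\le\inf_{\lambda>0}\frac1\lambda\log\sum_{i=1}^N\E e^{\lambda\langle\epsilon,u_i\rangle}
\le\inf_{\lambda>0}\Big(\frac{\log N}{\lambda}+\frac{\lambda r^2}{2}\Big)=r\sqrt{2\log N}.
\end{equation}

Both sides of the lemma are continuous and positively homogeneous in $a$, so we may assume that every $a_t^2$ is a positive integer. Form the list in which $x_t$ is repeated $a_t^2$ times, and let $\ham$ be its Hamming distance. The vectors $v_\pi=(a_t\one\{\pi(x_t)=j_t\})_{t=1}^T$ form a finite set $V$, and
\[
\|v_\pi-v_{\pi'}\|_2^2\le\|a\|_2^2\,\ham(\pi,\pi').
\]
So for each $k\ge0$ there is a set $V_k\subseteq V$ of at most $N_k=N_\ham(4^{-k},\Pi)$ points such that every point of $V$ is within $2^{-k}\|a\|_2$ of $V_k$.

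Let $m_k=\E\max_{v\in V_k}\langle\epsilon,v\rangle$. Then $m_0=0$ because $N_0=1$, and $V_k=V$ for large $k$ because $V$ is finite. For $v\in V_k$, let $p(v)$ be a nearest point of $V_{k-1}$. By \eqref{eq:finite},
\[
m_k-m_{k-1}\le\E\max_{v\in V_k}\langle\epsilon,v-p(v)\rangle\le2^{1-k}\|a\|_2\sqrt{2\log N_k}.
\]
Summing over $k$ yields
\[
\E\max_{v\in V}\langle\epsilon,v\rangle\le4\sqrt2\,\|a\|_2\sum_{k\ge1}2^{-k-1}\sqrt{\log N_k}\le4\sqrt2\,\|a\|_2\,\kappa(\Pi),
\]
since $N_k\le N_\ham(u^2,\Pi)$ for $u\in[2^{-k-1},2^{-k}]$.\qed

\section{Additional Details}

The two examples below support remarks made in the text. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Regression Estimate Must Be Bounded}\label{app:nuisance}

Let $K=2$ and $M=1$, and let $\Pi$ consist of the two constant policies. Take $e_t\equiv g_t=1/2$, $h_t=1$, $Y_t=\one\{W_t=1\}$ and $\hmu_t\equiv2^t$. Then $\gamma_{t,1}-\gamma_{t,2}$ equals $2(1-2^t)$ if $W_t=1$, and $2\cdot2^t$ otherwise. On the event $W_T=1$, these differences sum to at most $-2$, so the algorithm picks the worse action. Its expected regret is thus at least $1/2$ for every $T$, while the right side of \eqref{eq:original} tends to zero.

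\subsection{Comparing with the Sequential Covers of \texorpdfstring{\citet{zhan}}{Zhan et al.}}\label{app:cover}

We choose covers after conditioning on $(X'_t,J_t)_{t=1}^T$. Lemma~4 of \citet{zhan} instead asks one cover to serve all paths of a tree. Fix the contexts, and let the observation at time $t$ be a function of signs $\epsilon_1,\dots,\epsilon_{t-1}$. Write $f_t=h_t\hG_t$ and $C=10KM^2\sum_th_t^2/g_t$. Call a path of signs admissible if $\sum_t(f_t(\pi)-h_t\mu(x_t;\pi(x_t)))^2\le2C$ for all $\pi$. That lemma asserts that some $\mathcal S\subseteq\Pi$ with $|\mathcal S|\le N_\ham(\eta^2,\Pi)$ has the following property: on every admissible path, each $\pi$ has an $s\in\mathcal S$ with $\sum_t(f_t(\pi)-f_t(s))^2\le16C\eta^2$.

Take $K=2$, $M=h_t=1$, $T\ge18$, $g_t=9/T$, $\mu=\hmu_t=0$ and $x_t=t$. Then $L_T=1/9$ and $C=20T^2/9$. Let $\Pi$ be the threshold policies on $\R$, which choose action $1$ exactly when $x\le\theta$. Label every node with $W_t=1$ and $e_t(x_t;1)=g_t$. If the first positive sign occurs at time $\tau-1$, set $Y_\tau=Y_{\tau+1}=1$; all other outcomes are $0$.

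Every path is admissible. Two policies that disagree at $\tau$ or $\tau+1$ have $\sum_t(f_t(\pi)-f_t(s))^2\ge T^2/81=16C/2880$. For $\eta=1/60$, the set $\mathcal S$ must therefore contain a threshold in $[\tau,\tau+1)$ for each $\tau=2,\dots,T-1$. Hence $|\mathcal S|\ge T-2$, whereas $N_\ham(\eta^2,\Pi)$ is finite and does not depend on $T$. The lemma thus fails for large $T$. By Theorem~\ref{thm:main}, the regret bound derived from it is nevertheless correct.

\end{document}
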